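# Undecidability of the convergence of Newton's method beyond the classical majorant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that convergence of Newton's method in exact arithmetic becomes algorithmically undecidable as soon as the classical semilocal or local bounds are exceeded. For every $h>1/2$ there are a quadratic operator with rational coefficients on some space $(\mathbb R^N,\|\cdot\|_1)$ and a computable sequence of rational starting points, all with Kantorovich parameter $L\eta\le h$, for which deciding convergence is equivalent to the halting problem. All iterates are defined and bounded. An analogous result holds beyond the local radius $2/(3\ell)$. With polynomial operators of higher degree on a ball, both results extend to every positive, continuous, non-decreasing majorant of the second derivative. If only the first derivative is constrained, two variables suffice: the operator can be the gradient of a polynomial that is strongly convex, with condition number at most $2+\varepsilon$, on a square containing all iterates. We also treat Hammerstein equations with any rational polynomial nonlinearity of degree at least two and a suitable polynomial kernel.

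2020 *Mathematics Subject Classification*: 65J15, 65H10, 49M15, 03D35, 47H30.

*Key words and phrases*: Newton's method, Kantorovich theorem, radius of convergence, undecidability, Hammerstein integral equation.

## 1. Introduction

Let $F$ be a twice Fréchet-differentiable operator on a convex subset $\mathcal D$ of a Banach space. Newton's method (NM) for the equation $F(x)=0$ is

$$x_{n+1}=\mathcal N_F(x_n),\qquad \mathcal N_F(x)=x-[F'(x)]^{-1}F(x).\tag{1.1}$$

Much of its theory aims at weakening the conditions that guarantee convergence. Argyros and González [1] combine a growth bound for $F''$ with a center condition on $F'$, in both the semilocal and the local setting, and apply the results to Hammerstein equations with polynomial nonlinearities; see also [2, 7]. It is natural to ask whether such refinements can end in a verifiable condition that is necessary as well as sufficient.

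We prove that they cannot, even for one fixed quadratic operator, and even for data arbitrarily close to the classical region. Throughout, $W\subseteq\mathbb N$ is a fixed recursively enumerable set, for example the halting set. A polynomial is called *rational* if its coefficients are rational. A zero $x^\star$ is *regular* if $F'(x^\star)$ is invertible. Closed balls are denoted by $\overline U(x,r)$.

**Definition 1.1.** A rational polynomial operator $F:\mathbb R^N\to\mathbb R^N$ *recognizes $W$ in $\mathcal D$* if there are a regular zero $x^\star$ and a computable sequence of starting points $x^{[m]}\in\mathbb Q^N$ with the following properties.

(a) For each $m$, (NM) from $x^{[m]}$ is well defined and stays in $\mathcal D$. The iterates $x_n$ and the inverses $[F'(x_n)]^{-1}$ are bounded uniformly in $m$ and $n$.

(b) The iterates converge to $x^\star$ if $m\in W$, and have no limit if $m\notin W$.

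We omit $\mathcal D$ when it is the whole space.

**Semilocal case.** Let $\eta>0$, and let $\omega:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. Consider the conditions

$$\|[F'(x_0)]^{-1}F(x_0)\|\le\eta,\qquad \|[F'(x_0)]^{-1}F''(x)\|\le\omega(\|x-x_0\|)\quad(x\in\mathcal D),\tag{1.2}$$

and the majorant function

$$f(t)=\eta-t+\int_0^t(t-s)\omega(s)\,ds.\tag{1.3}$$

If $f$ has a smallest positive zero $t^\star$ and $\overline U(x_0,t^\star)\subseteq\mathcal D$, then (NM) converges [10, Chapter XVIII], [7]. For $\omega\equiv L$, the zero exists exactly when $L\eta\le1/2$. Theorem 3.1 shows that whenever $f$ has no positive zero, some operator recognizes $W$ in a ball and satisfies (1.2), in the $\ell^1$-norm, at all its starting points.

**Local case.** Let $x^\star$ be a regular zero, and let $\nu$ have the same properties as $\omega$. Suppose that

$$\|[F'(x^\star)]^{-1}F''(x)\|\le\nu(\|x-x^\star\|)\quad(x\in\mathcal D).\tag{1.4}$$

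Then (NM) converges from every point of a ball $\overline U(x^\star,\rho)\subseteq\mathcal D$ provided that

$$\int_0^\rho(\rho+s)\nu(s)\,ds<\rho;\tag{1.5}$$

see [18, 8]. For $\nu\equiv\ell$ this is the condition $\rho<2/(3\ell)$ of [14, 17].

One may instead assume only the center condition

$$\|[F'(x^\star)]^{-1}(F'(x)-F'(x^\star))\|\le\nu_1(\|x-x^\star\|)\quad(x\in\mathcal D),\tag{1.6}$$

with $\nu_1$ non-decreasing. The identity

$$\mathcal N_F(x)-x^\star=[F'(x)]^{-1}\int_0^1\big(F'(x)-F'(x^\star+s(x-x^\star))\big)(x-x^\star)\,ds\tag{1.7}$$

then gives convergence on $\overline U(x^\star,\rho)\subseteq\mathcal D$ provided that

$$2\nu_1(\rho)+\int_0^1\nu_1(s\rho)\,ds<1.\tag{1.8}$$

Theorems 4.1 and 4.2 give operators recognizing $W$ whenever (1.5), respectively (1.8), is strictly reversed. The first uses the $\ell^1$-norm. The second holds in the plane with the max-norm, for continuous $\nu_1<1$ bounded below by a positive multiple of its argument.

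**Earlier work.** The classical bounds are known to be sharp through scalar examples with no zero or with a cycle; see for instance [8, 18]. Such examples do not exclude a complete test that uses more information about $F$. Convergence of (NM) is undecidable in the Blum–Shub–Smale model [3, Chapter 2]. That result concerns arbitrary real inputs and rests on the topology of the exceptional set. It does not give Turing undecidability for rational inputs.

Universal computation is possible with planar piecewise affine maps [11], with analytic non-polynomial maps on unbounded domains [12], and with polynomial flows on spheres of high dimension [4]. Non-computable basins of analytic systems are constructed in [9], and an undecidable growth problem for bilinear maps appears in [15]. We know of no earlier Turing undecidability theorem for (NM) applied to polynomial systems.

We borrow the arithmetic coding of machines from Minsky [13] and Conway [5]. Koiran and Moore [12] also use such Collatz-type iterations. The fact that successive passage times near saddles are multiplied by ratios of exponents is familiar from heteroclinic attractors [16]. Triangular quadratic systems serve as slow examples for (NM) in [6].

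Section 2 constructs Newton sequences that compute. Sections 3 and 4 contain the semilocal and local theorems. Special cases and applications follow in Section 5.

## 2. Computing sequences for (NM)

We use the following theorem [13]. There is a register machine which, started with $m$ in its first register and zero in the others, halts exactly when $m\in W$. Each non-halting instruction either increments a register and jumps, or tests a register, decrements it if it is positive, and jumps according to the result. We may assume that the machine empties its registers before halting.

**Lemma 2.1** (Minsky, Conway). *There are an integer $p\ge2$, a $p$-periodic function $a:\{1,2,\dots\}\to\{1/p,2/p,\dots\}$ and a computable sequence of positive integers $n_m$ such that $g(n)=a(n)n$ is always an integer, and the $g$-orbit of $n_m$ contains $1$ exactly when $m\in W$.*

*Proof.* Assign distinct primes $\pi_i$ to the registers and $\sigma_l$ to the non-halting instructions, and let $p$ be their product. Give the halting instruction the number $1$. Code instruction $l$ with register contents $r_i$ by $\sigma_l\prod\pi_i^{r_i}$.

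If exactly one instruction prime $\sigma_l$ divides $n$, let $a(n)$ be the factor $\pi_i\sigma_{l'}/\sigma_l$, $\sigma_{l'}/(\pi_i\sigma_l)$ or $\sigma_{l''}/\sigma_l$ prescribed by that instruction. Otherwise put $a(n)=1$. This factor depends only on $n$ modulo $p$, and its denominator divides both $n$ and $p$. Let $n_m$ code the initial configuration. ∎

Let $A$ be the finite set of values of $a$. Since $g(n+p^2)\equiv g(n)\pmod p$, the number $a^+(n)=a(g(n))$ depends only on $n$ modulo $p^2$. Put $q=8^{-p}$. For $\alpha\in A$, the number $q^\alpha$ is rational and at most $1/8$.

A *mark* is a triple $(j,\alpha,i)\in\mathbb Z_3\times A\times\mathbb Z_{p^2}$. Its *color* is $j$, and its successor is $S(j,\alpha,i)=(j,\alpha,i+1)$. We identify the marks with distinct positive multiples of $4$.

For each mark $b$ of color $j$ and each mark $b'=(j+1,\alpha,i)$, write nearby points of the plane as $(b+\xi,b'+\zeta)$. We call $\xi,\zeta$ the *offsets*. We introduce three rectangles and define a map $G_0$ on two of them.

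* On the *counting rectangle* $(\xi,\zeta)\in[0,\frac14]\times[0,2]$,
$$G_0(b+\xi,b'+\zeta)=(Sb+q^{-1}\xi,\ Sb'+q^{\alpha}\zeta).\tag{2.1}$$
* On the *switching rectangle* $(\xi,\zeta)\in[\frac12,2]\times[0,\frac14]$,
$$G_0(b+\xi,b'+\zeta)=(b''+1,\ Sb'+q^{\alpha-1}\zeta),\qquad b''=(j+2,a^+(i),1).\tag{2.2}$$
* The *halting square* is given by $(\xi,\zeta)\in[\frac12,2]^2$.

We add the mirror images of these rectangles in the diagonal, and extend $G_0$ so that it commutes with the reflection. Since there are three colors, no pair of marks is used twice. Distinct rectangles are at distance at least $1/4$ in the max-norm.

Let $\mathcal R$ be the union of the counting and switching rectangles. On each such rectangle $R=I\times J$ we have $G_0(x,y)=(X_R(x),Y_R(y))$ with rational affine functions $X_R,Y_R$. For every mark $b$,

$$X_R(b)=Sb\ \text{ if } b\in I,\qquad Y_R(b)=Sb\ \text{ if } b\in J.\tag{2.3}$$

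The offsets may become arbitrarily small during a computation, so uniform approximation of $G_0$ is not enough. The next lemma identifies what has to be preserved exactly.

Put $\epsilon=1/32$ and $\delta=\epsilon q^{\max A}$. Call a $C^2$ map $G:\mathcal R\to\mathbb R^2$ *admissible* if $(E_1,E_2)=G-G_0$ satisfies:

(A1) all partial derivatives of $E_1,E_2$ of orders $0,1,2$ are bounded by $\delta$;

(A2) $E_1=0$ where the first coordinate is a mark, and $E_2=0$ where the second is a mark;

(A3) $\partial_1E_1=\partial_2E_2=0$ where both coordinates are marks.

**Lemma 2.2.** *There is a computable sequence $z^{[m]}\in\mathbb Q^2$ such that, for every admissible $G$, the orbit of $z^{[m]}$ stays in $\mathcal R$ forever if $m\notin W$. If $m\in W$, it reaches a halting square after finitely many steps in $\mathcal R$.*

*Proof.* On a counting rectangle, (A1) and (A3) bound $|\partial_1E_1|$ and $|\partial_2E_2|$ by $\delta(\xi+\zeta)$. Hence (A2) gives

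$$|E_1|\le\delta\xi(\xi+\zeta),\qquad |E_2|\le\delta\zeta(\xi+\zeta).$$

On a switching rectangle, $|E_1|\le\delta$ and $|E_2|\le\delta\zeta$. All multipliers in (2.1) and (2.2) are at least $q^{\max A}$, and $|\log(1+e)|\le2|e|$ for $|e|\le1/2$. Thus, for $\xi,\zeta>0$, the logarithms of the new offsets under $G$ and $G_0$ differ by at most

$$2\epsilon(\xi+\zeta)\ \text{ in a counting step},\qquad 2\epsilon\ \text{ in a switching step}.\tag{2.4}$$

The same holds on the mirror images.

Say that a point *represents* $n\ge1$ if it, or its mirror image, equals $(b+\xi,b'+\zeta)$, where $b$ has some color $j$, $b'=(j+1,a(n),1)$, and

$$|\log(\xi/q^{n-1})|\le10\epsilon,\qquad|\log\zeta|\le2\epsilon.\tag{2.5}$$

Since $e^{16\epsilon}<2$, a point representing $1$ lies in a halting square.

Take a point representing $n\ge2$, and put $\alpha=a(n)$. We claim that, for $1\le i\le n$, the marks after $i-1$ steps are $S^{i-1}b$ and $(j+1,\alpha,i)$, and the offsets satisfy

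$$|\log(\xi_i/q^{n-i})|\le16\epsilon,\qquad|\log(\zeta_i/q^{\alpha(i-1)})|\le8\epsilon.\tag{2.6}$$

This holds for $i=1$. Suppose it holds up to some $i<n$. Then the first $i$ points lie in counting rectangles, and summing two geometric series gives

$$\sum_{l\le i}(\xi_l+\zeta_l)\le\frac27+\frac{16}7<3.$$

By (2.4), the logarithmic errors in (2.5) have grown by at most $6\epsilon$ after $i$ steps. This proves the claim.

At $i=n$ we have $\xi_n\in[\frac12,2]$ and $\zeta_n\le2q^\alpha\le\frac14$, so a switching step follows. The first coordinate acquires the mark $(j+2,a(g(n)),1)$ and the offset $1$, with logarithmic error at most $2\epsilon$. The second keeps the color $j+1$ and acquires the offset

$$q^{\alpha(n-1)+\alpha-1}=q^{g(n)-1},$$

with logarithmic error at most $10\epsilon$. The new point therefore represents $g(n)$.

Fix a mark $b$ of color $0$ and take $z^{[m]}=(b+q^{n_m-1},b'+1)$ with $b'=(1,a(n_m),1)$. Lemma 2.1 completes the proof. ∎

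**Lemma 2.3.** *Let $\varphi\in C^r(\mathbb R)$ and $s\le r$. Suppose that $\varphi,\dots,\varphi^{(s)}$ take rational values on a finite set $Z\subset\mathbb Q$. On any compact interval, $\varphi$ is a $C^r$-limit of rational polynomials with the same derivatives of orders $0,\dots,s$ on $Z$. If $\varphi$ is even or odd, the polynomials can be chosen with the same parity.*

*Proof.* Enlarge the interval so that it is symmetric and contains $Z$. Approximate $\varphi^{(r)}$ by the Weierstrass theorem, integrate, and round the coefficients. Correct the data on $Z$ by Hermite interpolation. The correction is rational and tends to zero. For the last assertion, use $Z\cup(-Z)$ and take even or odd parts. ∎

For each side $I$ of one of our rectangles, and for $I=\{b\}$ with $b$ a mark, fix a smooth cutoff $\chi_I$. It equals $1$ near $I$ and vanishes at distance at least $1/10$ from $I$. Each $\chi_I$ is constant near every mark. The products $\chi_I(x)\chi_J(y)$ belonging to distinct rectangles have disjoint supports.

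**Lemma 2.4.** *There is a rational polynomial map $G:\mathbb R^2\to\mathbb R^2$ with $G(0)=0$ and $G'(0)=0$ for which the orbits of the $z^{[m]}$ are uniformly bounded. They tend to $0$ if $m\in W$ and stay in $\mathcal R$ otherwise.*

*Proof.* Put $X_R=Y_R=0$ on the halting squares, and let $h=\sum_b(Sb)\chi_{\{b\}}$. Define the first component of a smooth map by

$$h(x)+\sum_{R=I\times J}\big[\chi_I(x)(X_R(x)-h(x))\big]\,\chi_J(y),$$

and the second component symmetrically. This map equals $G_0$ on $\mathcal R$. It vanishes on the halting squares and on $[-1,1]^2$. By (2.3), each bracketed factor vanishes at every mark.

By Lemma 2.3, replace $h$, the bracketed factors and the remaining cutoffs by $C^2$-close rational polynomials, keeping values and first derivatives at $0$ and at the marks. The resulting map $G$ satisfies (A2), (A3), $G(0)=0$ and $G'(0)=0$.

For a close enough approximation, $G$ also satisfies (A1), maps the halting squares into $[-1,1]^2$, and obeys $\|G(z)\|_\infty\le\frac12\|z\|_\infty$ on $[-1,1]^2$. Apply Lemma 2.2. ∎

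The next lemma embeds any such map, of any degree, in the Newton map of a quadratic operator.

**Lemma 2.5.** *Let $G:\mathbb R^d\to\mathbb R^d$ be a rational polynomial map of degree at most $D$, where $D\ge2$, with $G(0)=0$ and $G'(0)=0$. Put $v(z)=(z^\alpha)_{2\le|\alpha|\le D}\in\mathbb R^M$. There is a rational quadratic operator $Q$ on $(\mathbb R^M)^3$, with $Q(0)=0$ and $Q'(0)=I$, having the following property. For every orbit $z_{n+1}=G(z_n)$, the Newton sequence $w_n$ of $Q$ from $(v(z_0),0,0)$ equals $v(z_n)$ in block $n\bmod3$ and zero in the other blocks. Moreover, $\det Q'(w_n)=1$.*

*Proof.* Write $G=\Lambda v$ with $\Lambda$ linear. For each $\alpha$ with $|\alpha|\ge3$, choose an index $i=i(\alpha)$ with $\alpha_i>0$. Define

$$C(z,Y)_\alpha=\begin{cases}Y_\alpha+z^\alpha,&|\alpha|=2,\\ Y_\alpha-z_iY_{\alpha-e_i},&|\alpha|\ge3,\end{cases}$$

$$Q(Y^0,Y^1,Y^2)=\big(C(\Lambda Y^{j-1},Y^j)\big)_{j\in\mathbb Z_3}.$$

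Suppose that all blocks except $Y^j$ vanish, and put $z=\Lambda Y^j$. Order the blocks as $j-1,j,j+1$, and the entries within each block by degree. The Jacobian is then lower triangular with unit diagonal.

Let $\widetilde Y$ be the next iterate. Equation $j-1$ is linearized at $(0,0)$ and gives $\widetilde Y^{j-1}=0$. In equation $j$, the first argument of $C$ therefore stays zero. Since $C(0,Y)=Y$, we get $\widetilde Y^j=0$. Equation $j+1$ is linearized at $(z,0)$ with increment $(-z,\widetilde Y^{j+1})$. It reads

$$\widetilde Y^{j+1}_\alpha=z^\alpha\quad(|\alpha|=2),\qquad \widetilde Y^{j+1}_\alpha=z_i\widetilde Y^{j+1}_{\alpha-e_i}\quad(|\alpha|\ge3).$$

Hence $\widetilde Y^{j+1}=v(z)$. If $Y^j=v(z_n)$, then $z=z_{n+1}$. ∎

From now on $\mathbb R^N$ carries the $\ell^1$-norm unless stated otherwise. The norm of a bilinear map is then the largest norm of its values on pairs of coordinate vectors.

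**Corollary 2.6.** *For every $\mu>0$ there is a quadratic operator $Q$ with $Q(0)=0$, $Q'(0)=I$ and $\|Q''\|\le\mu$ that recognizes $W$, with limit $0$.*

*Proof.* Apply Lemma 2.5 to the map of Lemma 2.4. The iterates are uniformly bounded and the Jacobians have determinant $1$, so their inverses are uniformly bounded. If $z_n\to0$, then $w_n\to0$. If $z_n$ stays in $\mathcal R$, then $\|w_{n+1}-w_n\|\ge\|v(z_n)\|\ge16$. Finally, replace $Q(w)$ by $sQ(w/s)$ for a large integer $s$, and multiply the starting points by $s$. ∎

Denote these starting points by $w^{[m]}$ and put $B_\mu=\sup_m\|w^{[m]}\|$. The last lemma of this section uses an auxiliary Newton sequence to amplify a very small input into $w^{[m]}$.

**Lemma 2.7.** *Let $T$ be a rational polynomial operator with $T'(0)=I$. Suppose that its Newton sequence $u^{(n)}$ from a rational point is well defined and converges to a regular zero $u^\star$. Let $\tau_0,\dots,\tau_k$ be rational affine functions with $\|\tau_j'\|\le\mu$ and $|\tau_j(0)|\le\sigma<1$. Assume that*

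$$\tau_j(u^{(j-1)})=0\quad(1\le j\le k),\qquad d_j:=\tau_j(u^{(j+1)})-\tau_j(u^{(j)})\ne0\quad(0\le j\le k).\tag{2.7}$$

*Put $\Gamma=d_0\cdots d_k$ and $\varepsilon=B_\mu/|\Gamma|$. With $Q$ from Corollary 2.6, the operator*

$$F(u,y_0,\dots,y_k,w)=\big(T(u),\ y_0,\ (y_{j+1}-\tau_j(u)y_j)_{0\le j<k},\ Q(w)-\tau_k(u)y_k\big)$$

*recognizes $W$, with $x^{[m]}=(u^{(0)},w^{[m]}/\Gamma,0,\dots,0)$ and $x^\star=(u^\star,0,\dots,0)$. The first step satisfies*

$$\|x_1-x_0\|\le\|u^{(1)}-u^{(0)}\|+(1+|d_0|)\varepsilon.\tag{2.8}$$

*For every $z=(0,y,0,\dots,0)$ and every $x$ with first block $u$,*

$$\|[F'(z)]^{-1}F''(x)\|\le\max\Big\{\Big(1+\frac{\mu\|y\|}{1-\sigma}\Big)\|T''(u)\|,\ \frac{\mu}{1-\sigma}\Big\}.\tag{2.9}$$

*Proof.* The Jacobian is block lower triangular, with diagonal blocks $T'(u),I,\dots,I,Q'(w)$. The first block of the Newton sequence is $u^{(n)}$. The other Newton equations are

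$$y_0^{(n+1)}=0,\qquad y_{j+1}^{(n+1)}=r_j^{(n)},\qquad Q(w_n)+Q'(w_n)(w_{n+1}-w_n)=r_k^{(n)},$$

where

$$r_j^{(n)}=\tau_j(u^{(n)})y_j^{(n+1)}+\big(\tau_j(u^{(n+1)})-\tau_j(u^{(n)})\big)y_j^{(n)}.$$

Suppose that $y_j^{(n)}=0$ for $n\ne j$, as is the case for $j=0$. By (2.7), the first term of $r_j^{(n)}$ always vanishes. Hence $r_j^{(n)}=0$ for $n\ne j$, and $r_j^{(j)}=d_jy_j^{(j)}$.

By induction on $j$, the term $r_k^{(n)}$ equals $w^{[m]}$ for $n=k$ and is zero otherwise. Thus $w_n=0$ for $n\le k$ and $w_{k+1}=w^{[m]}$. From then on all $y_j$ vanish and $w_n$ follows (NM) for $Q$. This proves recognition and (2.8).

For (2.9), write

$$F'(z)=\begin{pmatrix}I&0\\ P&I-V\end{pmatrix},\qquad\|P\|\le\mu\|y\|,\quad\|V\|\le\sigma.$$

On two coordinate vectors from the first block, $F''(x)$ has the value $(T''(u)(e,e'),0)$. On any other pair, its first block is zero and its norm is at most $\mu$. Applying $[F'(z)]^{-1}$ gives (2.9). ∎

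We shall also use the following consequence of Taylor's formula. If $T$ is quadratic with homogeneous quadratic part $\widehat T$, and $T'(u)$ is invertible, then

$$\tilde u=\mathcal N_T(u)\iff T(\tilde u)=\widehat T(\tilde u-u).\tag{2.10}$$

## 3. Semilocal convergence for (NM)

**Theorem 3.1.** *Let $\eta>0$, and let $\omega:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. Assume that the function (1.3) has no positive zero. Then there are a polynomial operator $F$ on some $(\mathbb R^N,\|\cdot\|_1)$ and a closed ball $\mathcal D$ such that $F$ recognizes $W$ in $\mathcal D$ and (1.2) holds for every $x_0=x^{[m]}$. The ball can be required to be arbitrarily large.*

*If $\omega\equiv L$, so that the assumption is $L\eta>1/2$, then $F$ can be taken quadratic and (1.2) holds on all of $\mathbb R^N$.*

*Proof. Constant majorants.* After a rational dilation we may assume that $L>1$ and $\eta>1/2$. Choose a rational $d_0$ with $1/2<d_0<\min\{\eta,2/3\}$, and $k\ge2$ with $2^{-k}\le d_0-1/2$. Put $d_j=2^{-j-1}$ for $1\le j<k$, and let $d_k$ be a large integer. For $0\le j<k$ set

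$$s_j=d_0+\dots+d_j=d_0+\tfrac12-2^{-j-1},\qquad \beta_j=\frac1{s_j}\Big(1-\frac{d_j^2}{2d_{j+1}}\Big).$$

Then $0<\beta_j<1$. Indeed, $\beta_0=(1-2d_0^2)/d_0$. For $1\le j\le k-2$ we have $\beta_j=(1-2^{-j-1})/s_j$, and finally $s_{k-1}\ge1$.

Define $T$ on $\mathbb R^{k+1}$ by

$$T_0(u)=u_0-d_0,\qquad T_{j+1}(u)=u_{j+1}-\beta_ju_{j+1}(u_0+\dots+u_j)-\tfrac12u_j^2.$$

We have $T'(0)=I$. Each quadratic monomial occurs in at most one component, so $\|T''\|\le1$.

The Newton sequence from $0$ is

$$u^{(n)}=(d_0,\dots,d_{n-1},0,\dots,0)\qquad(0\le n\le k+1),$$

and $u^{(k+1)}$ is a regular zero. To see this, note that $T'(u^{(n)})$ is triangular with positive diagonal, because $1-\beta_js_j>0$. Both sides of the equation in (2.10) equal $-\frac12d_n^2e_{n+1}$, where $e_{k+1}$ is read as $0$.

Apply Lemma 2.7 with $\tau_j(u)=u_j$, $\mu=1$ and $\sigma=0$. The resulting operator is quadratic. By (2.8) and (2.9),

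$$\|[F'(x_0)]^{-1}F(x_0)\|\le d_0+2\varepsilon,\qquad\|[F'(x_0)]^{-1}F''\|\le1+\varepsilon.$$

Since $\varepsilon\to0$ as $d_k\to\infty$, we obtain (1.2).

*General majorants.* Choose $\vartheta\in(0,1)$ and a rational $\eta'<\eta$ such that

$$f_1(t)=\eta'-t+\vartheta\int_0^t(t-s)\omega(|s|)\,ds$$

is still positive on $[0,\infty)$. This is possible because $\omega\ge\omega(0)>0$. Let $\bar t>0$ be the minimum point of $f_1$.

On $[0,\bar t)$ we have $-1\le f_1'<0$, so each Newton step from this interval moves to the right by at least $f_1(\bar t)$. Hence the Newton sequence $t_n$ from $t_0=0$ has a first index $k\ge1$ with $t_k\ge\bar t$.

Let $0<\gamma<\bar t-t_{k-1}$. Let $\chi$ equal $1$ on $(-\infty,\bar t-\gamma]$, equal $0$ on $[\bar t,\infty)$, and be affine in between. Define $f_2$ by $f_2''=\chi f_1''$, with the same value and slope as $f_1$ at $0$.

On $[\bar t,\infty)$, the function $f_2$ is affine with slope $-s_\gamma<0$. As $\gamma\to0$, we have $s_\gamma\to0$ and $f_2(\bar t)\to f_1(\bar t)>0$. For small $\gamma$, the Newton sequence of $f_2$ therefore consists of the same points $t_0,\dots,t_k$, followed by the simple zero

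$$t_{k+1}=\bar t+f_2(\bar t)/s_\gamma.$$

This zero tends to infinity as $\gamma\to0$.

Fix a rational $\mu>0$ with $2\mu\le\omega(0)$ and $\mu(\bar t+1)\le1/2$. Put $\vartheta'=(1+\vartheta)/2$. Choose $\gamma$ so small that the number

$$\varepsilon_0=B_\mu\Big/\prod_{j=0}^k\mu|t_{j+1}-t_j|\tag{3.1}$$

satisfies

$$\eta'+(1+\mu\eta')\varepsilon_0<\eta,\qquad(1+2\mu\varepsilon_0)\vartheta'<1.\tag{3.2}$$

Let $R>t_{k+1}+1$. By Lemma 2.3, choose a rational polynomial $T$ that is $C^2$-close to $-f_2$ on $[-R,R]$, with $T(0)=-\eta'$ and $T'(0)=1$. We may assume that $|T''(u)|\le\vartheta'\omega(|u|)$ on this interval. By continuity of the first $k+1$ steps and local convergence at a simple zero, the Newton sequence $u^{(n)}$ of $T$ from $0$ is uniformly close to that of $f_2$ and converges to a simple zero.

Apply Lemma 2.7 with

$$\tau_0(u)=\mu u,\qquad\tau_j(u)=\mu(u-u^{(j-1)})\quad(1\le j\le k),\qquad\sigma=\tfrac12.\tag{3.3}$$

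For a close enough approximation, (3.2) holds with $\varepsilon$ in place of $\varepsilon_0$. Since $|u|\le\|x-x_0\|$, estimates (2.8) and (2.9) give (1.2) on $\mathcal D=\overline U(0,R)$.

The description of the iterates in the proof of Lemma 2.7 bounds them independently of $R$, for all sufficiently close approximations. We may therefore choose $R$ beyond that bound before choosing $T$. ∎

**Remark 3.2.** For a quadratic operator, the best center-Lipschitz constant $L_0$ equals the best Lipschitz constant $L$. The three semilocal criteria in [1, Section 5] then all reduce to $L\eta\le1/2$.

## 4. Local convergence of (NM)

We first consider bounds on the second derivative.

**Theorem 4.1.** *Let $\nu:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing, and let $\rho>0$ satisfy*

$$\int_0^\rho(\rho+s)\nu(s)\,ds>\rho.$$

*Then there are a polynomial operator $F$ on some $(\mathbb R^N,\|\cdot\|_1)$ and a closed ball $\mathcal D\supseteq\overline U(0,\rho)$ such that $F$ recognizes $W$ in $\mathcal D$ with $x^\star=0$, condition (1.4) holds, and $\|x^{[m]}\|<\rho$ for all $m$.*

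*If $\nu\equiv\ell$, so that the assumption is $\rho>2/(3\ell)$, then $F$ can be taken quadratic and (1.4) holds on all of $\mathbb R^N$.*

*Proof. Constant majorants.* After a rational dilation, assume that $\ell\ge1$ and $\rho>2/3$. Choose a rational $\lambda>1$ with $d_0:=2\lambda/(2\lambda+1)<\rho$. Put

$$d_j=d_0\lambda^j,\qquad\beta_j=\frac1{d_j}-\frac1{2\lambda}\in(-\tfrac12,1].$$

On $\mathbb R^{k+1}$ define

$$T_0(u)=u_0,\qquad T_{j+1}(u)=u_{j+1}+\beta_ju_ju_{j+1}-\tfrac12u_j^2.$$

Then $T(0)=0$, $T'(0)=I$ and $\|T''\|\le1$. We have

$$d_{n+1}(1-\beta_nd_n)=\tfrac12d_n^2.$$

This shows that the triangular matrix $T'(-d_ne_n)$ is invertible. Together with (2.10), it also shows that the Newton sequence from $-d_0e_0$ is $u^{(n)}=-d_ne_n$ for $n\le k$, followed by $0$.

Apply Lemma 2.7 with $\tau_j(u)=u_j$, $\mu=1$ and $\sigma=0$. Estimate (2.9) at $z=0$ gives (1.4). Since $d_0\cdots d_k\to\infty$ as $k\to\infty$, we have $\|x^{[m]}\|\le d_0+\varepsilon<\rho$ for large $k$.

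*General majorants.* Put $\tilde\nu(s)=\min\{\vartheta\nu(s),Ks\}$ and

$$J(r)=r\int_0^1(1+s)\tilde\nu(rs)\,ds.$$

Choose $\vartheta\in(0,1)$, a large $K$ and a positive rational $t_0<\rho$ such that $J(t_0)>1$. The function $J$ is non-decreasing.

Let $f_1$ be the odd $C^2$ function with $f_1'(0)=1$ and $f_1''=-\tilde\nu$ on $[0,\infty)$. Let $\bar t$ be the positive zero of $f_1'$, so that $f_1(\bar t)>0$. For $t_0\le r<\bar t$,

$$-\mathcal N_{f_1}(r)-r=\frac{r(J(r)-1)}{f_1'(r)}\ge t_0(J(t_0)-1).$$

Hence the Newton iterates from $t_0$ alternate in sign and grow in modulus until a first index $k\ge0$ with $|t_k|\ge\bar t$.

Modify $f_1$ on $[0,\infty)$ by the cutoff used in Theorem 3.1, with $|t_j|<\bar t-\gamma$ for $j<k$, and extend the result to an odd function $f_2$. It is affine on $[\bar t,\infty)$, with a positive slope that tends to zero with $\gamma$. The iterates $t_0,\dots,t_k$ are unchanged, and $|t_{k+1}|\to\infty$ as $\gamma\to0$.

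Let $\psi$ be a smooth even function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $R_0>|t_k|$ put

$$f_3(t)=t+\psi(t/R_0)(f_2(t)-t).$$

For $|t|\ge R_0$ we have $f_2''=0$, $|f_2'-1|\le1$ and $|f_2(t)-t|\le|t|$. Thus $|f_3''|\le C/R_0$ there, with $C$ independent of $\gamma$. Fix $R_0$ with $C/R_0\le\vartheta\nu(0)$. Then $|f_3''(t)|\le\vartheta\nu(|t|)$ everywhere. For small $\gamma$ we have $|t_{k+1}|>2R_0$, so the Newton sequence of $f_3$ is $t_0,\dots,t_{k+1},0,0,\dots$.

Fix a rational $\mu>0$ with $2\mu\le\nu(0)$ and $\mu(\bar t+1)\le1/2$. Take $\gamma$ so small that the number (3.1) satisfies $t_0+\varepsilon_0<\rho$. Approximate $f_3$ in $C^2[-R,R]$ by a rational polynomial $T$ with $T(0)=0$, $T'(0)=1$ and $|T''(u)|\le\nu(|u|)$ on $[-R,R]$. For a close enough approximation, its Newton sequence from $t_0$ is uniformly close to that of $f_3$ and converges to $0$.

Apply Lemma 2.7 with (3.3). Estimate (2.9) at $z=0$ gives (1.4) on $\mathcal D=\overline U(0,R)$, and $\|x^{[m]}\|\le t_0+\varepsilon<\rho$. As before, $R\ge\rho$ is chosen large enough to contain all iterates. ∎

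In Theorem 4.1 the iterates may leave $\overline U(0,\rho)$. Under the center condition they can be kept inside this ball, and the dimension can be reduced to two.

**Theorem 4.2.** *Equip $\mathbb R^2$ with the max-norm. Let $\nu_1:[0,\rho]\to[0,1)$ be continuous and non-decreasing, with $\nu_1(r)\ge c_0r$ for some $c_0>0$. Assume that*

$$2\nu_1(\rho)+\int_0^1\nu_1(s\rho)\,ds>1.$$

*Then there is $\Phi\in\mathbb Q[x,y]$ such that $F=\nabla\Phi$ satisfies $F(0)=0$, $F'(0)=I$ and*

$$\|F'(z)-I\|\le\nu_1(\|z\|)\qquad(\|z\|\le\rho),\tag{4.1}$$

*and $F$ recognizes $W$ in $\overline U(0,\rho)$ with $x^\star=0$.*

*Proof.* We construct a scalar two-cycle and place a small copy of $G_0$ next to it. After a rational dilation, assume that $\rho>1$ and $2\nu_1(1)+m_1>1$, where $m_1=\int_0^1\nu_1$. Choose $\vartheta\in(0,1)$ and a rational $d$ with

$$\tfrac12(1-\vartheta m_1)<d<\min\{\tfrac12,\vartheta\nu_1(1)\}.$$

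Put $c=1-d$ and $\vartheta'=(1+\vartheta)/2$.

*Step 1: the two-cycle.* For every small rational $\gamma>0$ there is a smooth even function $e$ such that:

* $|e(x)|\le\vartheta\nu_1(|x|)$ on $[-\rho,\rho]$, and $e=0$ near $0$;
* $e\ge0$ on $[0,1-\gamma]$, and $e=-d$ on $[1-\gamma/2,\infty)$;
* $\int_0^1e=1-2d$.

Indeed, $d<\vartheta\nu_1(1-\gamma)$ for small $\gamma$. The negative part can be chosen to contribute at most $d\gamma$ in modulus to the integral. The positive part can have any integral between $0$ and $\vartheta\int_0^{1-\gamma}\nu_1$, the upper endpoint excluded, and $0<1-2d<\vartheta m_1$.

Let $\phi$ be even with $\phi''=1+e$. Then $\phi'(x)=c(x+1)$ for $x\ge1-\gamma/2$, so $\mathcal N_{\phi'}$ exchanges $1$ and $-1$.

*Step 2: local pieces.* For a small rational $\kappa>0$, put $\iota(u)=1+\kappa u$ and $x_b=\iota(b)$. We also apply $\iota$ coordinatewise in the plane, and write $\tilde\chi_I=\chi_I\circ\iota^{-1}$. Take $\kappa$ so small that $x_b+3\kappa<\rho$ for all marks $b$.

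Let $R=I\times J$ be one of the rectangles of Section 2, with $I\subseteq[b,b+2]$. Put $\widetilde X_R=\iota\circ X_R\circ\iota^{-1}$ if $R\subset\mathcal R$, and $\widetilde X_R\equiv1-2\gamma$ if $R$ is a halting square. On $|x-x_b|\le3\kappa$ define $g_R$ and $P_R$ by

$$g_R'(x)=\frac{g_R(x)}{x+\widetilde X_R(x)},\qquad g_R(x_b)=\phi'(x_b),\qquad P_R(x)=\int_{x_b}^x(g_R-\phi').$$

Then $\mathcal N_{g_R}=-\widetilde X_R$ and $P_R(x_b)=P_R'(x_b)=0$. All derivatives of $P_R$ at $x_b$ are rational. If $b\in I$, then (2.3) gives

$$P_R''(x_b)=s_b:=\frac{\phi'(x_b)}{x_b+x_{Sb}}-c,\tag{4.2}$$

which does not depend on $R$.

As $\kappa\to0$, we have $s_b\to0$, while $g_R'$ tends uniformly to $c$ or to $c/(1-\gamma)$. For small $\kappa$, therefore, $|P_R''|\le3\gamma$ and $|s_b|\le3\gamma$.

Define $P_R^*(y)$ in the same way from the side $J$ and $Y_R$, and put

$$P_0(x)=\tfrac12\sum_b s_b(x-x_b)^2\tilde\chi_{\{b\}}(x).$$

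*Step 3: a smooth model.* For $x,y\ge0$ set $\psi=\phi+P_0$ and

$$\Phi_0(x,y)=\psi(x)+\psi(y)+\sum_{R=I\times J}\tilde\chi_I(x)\tilde\chi_J(y)\big[(P_R-P_0)(x)+(P_R^*-P_0)(y)\big].$$

Extend $\psi$ evenly, and extend $\Phi_0$ evenly in each variable. Near $\iota(R)$ we have $\Phi_0=(\phi+P_R)(x)+(\phi+P_R^*)(y)$. Hence the Newton map of $\nabla\Phi_0$ equals $-\iota\circ G_0\circ\iota^{-1}$ on $\iota(\mathcal R)$. On the images of the halting squares it is the constant $-(1-2\gamma,1-2\gamma)$.

For $j\le2$, the $j$th derivatives of $P_0,P_R,P_R^*$ are $O(\gamma\kappa^{2-j})$ where they are used, and those of the cutoffs are $O(\kappa^{-j})$. Thus the Hessian of $\Phi_0-\phi(x)-\phi(y)$ has norm at most $C_1\gamma$, with $C_1$ independent of $\gamma$ and $\kappa$. This difference vanishes on $[-1,1]^2$.

Fix a small $\gamma$ with $C_1\gamma\le(\vartheta'-\vartheta)\nu_1(1)$, and then fix $\kappa$. We obtain

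$$\|\nabla^2\Phi_0(z)-I\|\le\vartheta'\nu_1(\|z\|)\qquad(\|z\|\le\rho).\tag{4.3}$$

*Step 4: passage to a polynomial.* We have a finite representation

$$\Phi_0(x,y)=\psi(x)+\psi(y)+\sum_lA_l(x)B_l(y).$$

The functions $A_l,B_l$ are smooth and even, and they vanish near $0$. Their values and derivatives at the points $x_b$ are rational. By (4.2), their first and second derivatives vanish at every $x_b$.

By Lemma 2.3, replace $A_l,B_l$ by even rational polynomials, $C^4$-close on $[-\rho,\rho]$, keeping the derivatives of orders $0,\dots,3$ at $0$ and at all $x_b$. Treat $\psi$ likewise, keeping the orders $1,2,3$, by approximating the odd function $\psi'$ and integrating. Call the result $\Phi$, and put $F=\nabla\Phi$.

Then $F(0)=0$ and $F'(0)=I$. For a close enough approximation,

$$\|F'(z)-\nabla^2\Phi_0(z)\|\le(1-\vartheta')c_0\|z\|\qquad(\|z\|\le\rho),$$

so (4.3) implies (4.1). In particular, $[F']^{-1}$ is bounded on $\overline U(0,\rho)$.

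On the whole line $x=x_b$ we have the exact identities

$$\Phi_x=\phi'(x_b),\qquad\Phi_{xx}=c+s_b,\qquad\Phi_{xy}=0.$$

By (4.2), the first component of $\mathcal N_F$ equals $-x_{Sb}$ there. The same argument applies on $y=x_b$. Hence $G=\iota^{-1}\circ(-\mathcal N_F)\circ\iota$ satisfies (A2).

At the points $(x_b,x_{b'})$, the derivatives of $\Phi$ and $\Phi_0$ of orders $1,2,3$ agree. This gives (A3). Closeness of the derivatives of orders $1,\dots,4$ gives (A1). Thus $G$ is admissible.

*Step 5: the orbits.* Take $x^{[m]}=\iota(z^{[m]})$. Since $\mathcal N_F$ is odd, the Newton iterates equal $(-1)^n\iota(G^n(z^{[m]}))$ until a halting square is reached. If $m\notin W$, they alternate forever between the quadrants $x,y\ge1$ and $x,y\le-1$, within $\overline U(0,\rho)$.

If $m\in W$, a halting square is reached. For a close enough approximation, the next iterate lies in $\overline U(0,1-\gamma)$. On this square, $\nabla^2\Phi_0$ is diagonal with entries in $[1,1+\vartheta]$. Identity (1.7) therefore gives $\|\mathcal N_F(z)\|\le\vartheta'\|z\|$ there, again for a close enough approximation. The iterates converge to $0$. None of these requirements on the approximation depends on $m$. ∎

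**Remark 4.3.** Only (2.5) was required of the initial offsets. Hence each starting point in Theorem 4.2 has a neighborhood on which (NM) has the same outcome, also when $m\notin W$.

## 5. Special cases and applications

In this section $W$ is the halting set.

**Semilocal case.** Fix $h>0$. Consider the problem of deciding convergence of (NM) for a rational quadratic system and a rational starting point, given that $L\eta\le h$ in the $\ell^1$-norm. For $h\le1/2$ the answer is always yes, by Kantorovich's theorem. For every $h>1/2$ the problem is undecidable, by Theorem 3.1, even for one fixed system.

**Local case.** For quadratic systems in the $\ell^1$-norm, given that $\ell\|x_0-x^\star\|\le r$, convergence is guaranteed if $r<2/3$ and undecidable if $r>2/3$.

Under the center-Lipschitz condition $\nu_1(t)=\ell_1t$ alone, convergence is guaranteed if $\ell_1\rho<2/5$. It is undecidable for a planar polynomial gradient, in the max-norm, if $2/5<\ell_1\rho<1$.

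### 5.1. Applications: convergence tests

**Corollary 5.1.** *Let $F$ be any of the operators in Theorems 3.1, 4.1 and 4.2.*

(a) *Every terminating algorithm that accepts only convergent starting points rejects $x^{[m]}$ for infinitely many $m$ for which (NM) converges.*

(b) *There is a neighborhood $V$ of $x^\star$ such that, in the convergent cases, the number of steps needed to reach $V$ is not bounded by any computable function of $m$.*

(c) *If ZFC is consistent, there is an $m$ such that (NM) from $x^{[m]}$ does not converge, but ZFC does not prove this.*

*Proof.* (a) An algorithm missing only finitely many $m\in W$ could be corrected to decide $W$.

(b) Let $V$ be an open rational box containing $x^\star$ from which (NM) converges. Given a computable bound, we could decide $W$ by computing that many iterates in rational arithmetic.

(c) If $m\in W$, some iterate satisfies Kantorovich's hypotheses with explicit rational bounds. This finite verification proves convergence in ZFC. By consistency, the indices for which ZFC proves non-convergence form a recursively enumerable subset of $\mathbb N\setminus W$. The subset is proper because $W$ is not recursive. ∎

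**Example 5.2.** Take $\nu_1\equiv1/3+\varepsilon$ with $0<\varepsilon<2/3$, and $\rho=1$, in Theorem 4.2. The spectral norm of a symmetric matrix is at most its row-sum norm. We obtain a polynomial in two variables with

$$(\tfrac23-\varepsilon)I\le\nabla^2\Phi\le(\tfrac43+\varepsilon)I\quad\text{on }[-1,1]^2.$$

The ratio of these bounds tends to $2$ as $\varepsilon\to0$. The minimizer on the square is $0$, and the gradient step $z\mapsto z-\nabla\Phi(z)$ is a contraction of the square. Nevertheless, no algorithm decides from which of the points $x^{[m]}$ (NM) converges, although all their iterates remain in the square.

### 5.2. Applications: Hammerstein equations

**Theorem 5.3.** *Let $H$ be a rational polynomial of degree $d\ge2$. There is a kernel $K\in\mathbb Q[s,t]$ such that the equation*

$$x(s)=s+\int_0^1K(s,t)H(x(t))\,dt\tag{5.1}$$

*has the regular solution $x^\star(s)=s$ in $\mathcal C([0,1])$ and the following holds. For a computable sequence of rational polynomials $x^{[m]}$, (NM) from $x^{[m]}$ is well defined and bounded, and it converges exactly when $m\in W$.*

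*Proof.* Let $Q$ on $\mathbb R^N$ be as in Corollary 2.6. Put $\varphi_j(t)=t^{(d+1)^j}$ for $1\le j\le N$, and $x_w(t)=t+\sum_jw_j\varphi_j(t)$. By Taylor's formula,

$$H(x_w(t))=\sum_{|\alpha|\le d}w^\alpha c_\alpha(t),\qquad c_\alpha(t)=\frac{H^{(|\alpha|)}(t)}{\alpha!}\prod_j\varphi_j(t)^{\alpha_j}.$$

The degree of $c_\alpha$ has the digits $d-|\alpha|,\alpha_1,\dots,\alpha_N$ in base $d+1$. These degrees are distinct, so the $c_\alpha$ are linearly independent.

Their Gram matrix on $[0,1]$ is rational and invertible. Hence there are rational polynomials $k_i$ with

$$\int_0^1k_i(t)H(x_w(t))\,dt=w_i-Q_i(w)\qquad(w\in\mathbb R^N).$$

Put $K(s,t)=\sum_i\varphi_i(s)k_i(t)$, and let $F(x)$ be the difference of the two sides of (5.1). Then

$$F(x_w)=\sum_iQ_i(w)\varphi_i.$$

The derivative $F'(x_w)$ is the identity minus an operator with range in $\operatorname{span}\{\varphi_i\}$, and it acts on this span as $Q'(w)$. It is therefore invertible whenever $Q'(w)$ is. In that case $\mathcal N_F(x_w)=x_{\mathcal N_Q(w)}$. Take $x^{[m]}=x_{w^{[m]}}$. ∎

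The theorem covers the cubic nonlinearities in [1, Examples 5.3 and 5.5], although the kernel constructed here differs from the kernels used there.

**Remark 5.4.** All our results concern exact arithmetic. In Theorems 3.1 and 4.1 the dimension depends on the majorant data, and we make no claim for the Euclidean norm. We have not located the threshold when a bound on $F''$ and a strictly sharper center condition are imposed together. The case of one variable is also not covered.

## References

[1] I. K. Argyros and D. González, *A unifying convergence analysis of Newton's method for twice Fréchet-differentiable operators*, Appl. Math. (Warsaw) 42 (2015), 29–56.

[2] I. K. Argyros and S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity 28 (2012), 364–387.

[3] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation*, Springer, New York, 1998.

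[4] R. Cardona, E. Miranda and D. Peralta-Salas, *Turing universality of the incompressible Euler equations and a conjecture of Moore*, Int. Math. Res. Not. 2022, 18092–18109.

[5] J. H. Conway, *Unpredictable iterations*, in: Proc. 1972 Number Theory Conference, Univ. of Colorado, Boulder, 1972, 49–52.

[6] J. Esparza, S. Kiefer and M. Luttenberger, *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput. 39 (2010), 2282–2335.

[7] J. A. Ezquerro, D. González and M. A. Hernández, *Majorizing sequences for Newton's method from initial value problems*, J. Comput. Appl. Math. 236 (2012), 2246–2258.

[8] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, J. Comput. Appl. Math. 235 (2011), 1515–1522.

[9] D. S. Graça and N. Zhong, *An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable*, Theory Comput. Syst. 57 (2015), 478–520.

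[10] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[11] P. Koiran, M. Cosnard and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci. 132 (1994), 113–128.

[12] P. Koiran and C. Moore, *Closed-form analytic maps in one and two dimensions can simulate universal Turing machines*, Theoret. Comput. Sci. 210 (1999), 217–223.

[13] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[14] W. C. Rheinboldt, *An adaptive continuation process for solving systems of nonlinear equations*, Banach Center Publ. 3 (1978), 129–142.

[15] M. Rosenfeld, *It is undecidable whether the growth rate of a given bilinear system is 1*, arXiv:2201.07630 (2022).

[16] F. Takens, *Heteroclinic attractors: time averages and moduli of topological conjugacy*, Bol. Soc. Brasil. Mat. 25 (1994), 107–120.

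[17] J. F. Traub and H. Woźniakowski, *Convergence and complexity of Newton iteration for operator equations*, J. ACM 26 (1979), 250–258.

[18] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. 20 (2000), 123–134.
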